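# Limits of Contextual Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual information-directed sampling (IDS) trades expected regret against information about the optimal policy. Hao, Lattimore and Qin (2022) asked whether the number of contexts can be removed from its regret bound under graph feedback, and whether it attains $O(\sqrt{dn\log k})$ regret in linear contextual bandits with $k$ actions. For this algorithm both answers are negative. The graph bound is tight, and the worst-case regret in the linear problem is $\tilde\Theta(\sqrt{dkn})$ for $k\le d$ and $n\ge dk$. Changing the form of the information ratio does not help, because our lower bounds hold for every agent on the Pareto frontier of regret and information. We then determine what is gained by replacing the optimal policy with the best satisficing target. The rate becomes $\tilde\Theta(k^{1/4}\sqrt{dn})$, the geometric mean of the previous rate and the minimax rate. An analogous result holds for graphs.

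## 1 Introduction

An IDS agent (Russo and Van Roy, 2018) is specified by a learning target and by a rule for trading regret against information about that target. Hao et al. (2022) argue that in a contextual bandit the target should be the whole optimal policy $\pi^*$, and that both quantities should be averaged over the context distribution. They prove that this *contextual IDS* can beat *conditional IDS*, which considers only the current context.

Their bounds pay for all the information in $\pi^*$. One might hope to avoid this cost with a sharper analysis, a different ratio, or a coarser target. We determine how far each of these can go. Call an agent *directed* if it never plays a policy when another has both smaller regret and larger information gain. The *distortion* of a target is the per-round regret of an agent who is told the target.

**Contributions.** We prove four results, with horizon $n$ throughout.

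- For graph feedback with $M$ contexts, independence number $\beta$ and explorability $\vartheta$, every agent directed at $\pi^*$ can suffer regret $\Omega(\min\{n,\sqrt{\beta Mn},(M/\vartheta)^{1/3}n^{2/3}\})$. Both terms in the upper bound of Hao et al. are therefore tight up to logarithms.
- For linear contextual bandits in dimension $d$ with $k$ actions, let $\kappa=\min(d,k)$. The best directed agent, with the best target of distortion at most $D$, has worst-case regret $\tilde\Theta(\min\{n,\sqrt{d\kappa n},d\sqrt\kappa/D\})$. This holds until $nD$ reaches the order of the regret, where both equal $\tilde\Theta(\min\{n,\kappa^{1/4}\sqrt{dn}\})$.
- For graphs with self-loops on $k$ independent arms, the corresponding rates are $\tilde\Theta(\min\{n,\sqrt{\beta kn},\beta\sqrt k/D\})$ and $\tilde\Theta(\min\{n,k^{1/4}\sqrt{\beta n}\})$.
- The separation of Hao et al. also runs in reverse. There is an instance on which contextual IDS has regret $\Omega(d\sqrt n)$ and conditional IDS has regret $O(\sqrt{dn\log d})$.

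## 2 Related works

Contextual IDS originates with Kirschner et al. (2020), and the generalized information ratio with Lattimore and György (2021). Satisficing targets were developed by Russo and Van Roy (2022), Dong and Van Roy (2018), Lu et al. (2021), Arumugam and Van Roy (2021), and Hao and Lattimore (2022). The guarantees in this line of work charge the loss of the target in every round.

It is a familiar point that information and value can diverge. Tuisov (2026) gives a one-step example, and Xu (2026) shows that irrelevant directions can mislead GP-UCB. Our bounds concern cumulative regret, hold uniformly over targets and trade-off rules, and are tight.

**Graph feedback.** Alon et al. (2015) characterized the problem without contexts. Motivated in part by Remark 5.11 of Hao et al., Wen et al. (2024) studied the dependence on $M$ for adversarial contexts. Huang and Huang (2025) obtained $\tilde O(\sqrt{\beta n})$ regret for i.i.d. contexts with cross-learning. These results concern other algorithms and leave the behaviour of contextual IDS open.

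**Linear contextual bandits.** The minimax rate is $\sqrt{dn}$ up to logarithms (Chu et al., 2011). Neu et al. (2022) use the parameter as the target. Their bounds are of order $\sqrt{d\kappa n}$ for general priors and $\sqrt{dn}$ for Gaussian priors, up to logarithms. The expression $k^{1/4}\sqrt{dn}$ also appears in Jin (2026), as a minimax lower bound for adaptively chosen action sets. That bound does not apply to i.i.d. contexts. Table 1 collects the rates.

*Table 1. Worst-case regret for large $n$, without logarithms and with no restriction on $M$.*

| | Graph feedback | Linear |
|---|---|---|
| Known upper bounds, exact targets | $\sqrt{\beta kn}$ | $\sqrt{d\kappa n}$ |
| **This paper:** lower bounds, all exact targets | $\sqrt{\beta kn}$ | $\sqrt{d\kappa n}$ |
| **This paper:** lower and upper bounds, best satisficing target | $k^{1/4}\sqrt{\beta n}$ | $\kappa^{1/4}\sqrt{dn}$ |
| Minimax rate over all agents | $\sqrt{\beta n}$ | $\sqrt{dn}$ |

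## 3 Problem Setting

Contexts $s_t$ are drawn independently from a known distribution $\xi$ with full support on $M$ points. Context $m$ has a finite action set $\mathcal A^m$. A bounded parameter $\theta^*\in\mathbb R^p$ is drawn from a known prior, and the mean reward is $f(m,a)=\phi(m,a)^\top\theta^*\in[-1,1]$.

Playing $a$ in context $m$ produces an observation $O_{m,a}$. It consists of one sample $\psi^\top\theta^*+\eta$ for each $\psi$ in a known list $\Phi(m,a)$, with independent standard Gaussian noises $\eta$. We study two cases, both with $k\ge2$.

- **Graph feedback.** There are $p=k$ arms, $\theta^*\in[-1,1]^k$ and $\phi(m,a)=e_a$. A directed graph determines $\Phi(m,a)=\{e_{a'}:a'\in N^{\rm out}(a)\}$. Every arm has a self-loop, and the coordinates of $\theta^*$ are independent. These two restrictions only strengthen the lower bounds.
- **Linear.** Here $p=d$, $|\mathcal A^m|\le k$ and $\Phi(m,a)=\{\phi(m,a)\}$. The prior is arbitrary.

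The optimal policy is $\pi^*(m)=\arg\max_af(m,a)$, with ties broken by index. An agent that plays $A_t\sim\pi_t(\cdot|s_t)$ has Bayesian regret
$$\mathfrak{BR}(n)=\mathbb E\sum_{t=1}^n\big[f(s_t,\pi^*(s_t))-f(s_t,A_t)\big].$$

**Notations.** The history before round $t$ is $\mathcal F_t$. A subscript $t$ on $\mathbb P$, $\mathbb E$, $\mathrm{Var}$, $\mathrm{Cov}$ or the mutual information $\mathbb I$ means conditioning on $\mathcal F_t$. Entropy is $\mathbb H$. The symbol $\gtrsim$ hides absolute constants, and tildes hide logarithms of $n,k,d$. We read $1/0$ as $\infty$. We fix $D_0=1/3200$ and $k_0=2\cdot10^6$, and do not optimize constants.

## 4 Exact Targets versus Satisficing Targets

### 4.1 Targets and directed agents

Following Lu et al. (2021), a *target* $\chi$ is a function of $\theta^*$ and of randomness independent of the interaction. The agent does not observe it.

**Definition 4.1 (Distortion).** With $s\sim\xi$ independent of $(\theta^*,\chi)$, let
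$$D(\chi)=\mathbb E\Big[\max_af(s,a)-\max_a\mathbb E[f(s,a)\mid\chi,s]\Big].$$
A target is *exact* if $D(\chi)=0$. Both $\pi^*$ and $\theta^*$ are exact.

The expected regret and the information gain of a policy $\pi$ are
$$\Delta_t(\pi)=\sum_{m,a}\xi(m)\pi(a|m)\,\mathbb E_t[f(m,\pi^*(m))-f(m,a)],\qquad I_t(\pi)=\sum_{m,a}\xi(m)\pi(a|m)\,\mathbb I_t(\chi;O_{m,a}).$$

**Definition 4.2 (Directed agent).** An agent is *$\chi$-directed* if almost surely, in every round, no policy $\pi$ satisfies both $\Delta_t(\pi)<\Delta_t(\pi_t)$ and $I_t(\pi)>I_t(\pi_t)$.

**Remark 4.3.** Any minimizer of $\Delta_t-\lambda_tI_t$ is directed, however the prices $\lambda_t\ge0$ are tuned. Contextual IDS minimizes $\max(0,\Delta_t-\alpha)^\lambda/I_t$. It meets the definition in every round in which all policies have $\Delta_t>\alpha$, and in the other rounds if ties favour smaller regret. Tie-breaking is irrelevant whenever $n\alpha$ is below the lower bound being proved, since our proofs then use only rounds of the first kind. Hao et al. take $n\alpha\le2\sqrt n$.

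For a class of instances, define
$$R(D)=\sup_{\rm instance}\ \inf_{\chi:\,D(\chi)\le D}\ \inf_{\chi\text{-directed}}\mathfrak{BR}(n),\qquad R_{\rm sat}=\sup_{\rm instance}\ \inf_\chi\ \inf_{\chi\text{-directed}}\max\{\mathfrak{BR}(n),nD(\chi)\}.$$
The target and the agent may depend on the prior, on $\xi$ and on $n$. No worst-case guarantee for directed agents that charges $nD(\chi)$ for the target can be smaller than $R_{\rm sat}$.

### 4.2 Why could contextual IDS be distracted?

Two informal calculations explain the rates.

- **Example 1 [exact target].** A context has $K$ *candidates*, each worth $\gamma$ with probability $1/K$. Trying one yields about $\gamma^2/K$ nats. The context also has $L$ *decoys*, which are never optimal here but are better than a candidate on average. Each decoy is uncertain at scale $\sigma$ and matters in some other context. Playing decoys yields about $\sigma^2$ nats per round for $L/\sigma^2$ rounds. If $\sigma^2\approx L/n$ and $\gamma\approx\sigma\sqrt K$, the agent never tries a candidate and loses $\gamma n\approx\sqrt{KLn}$.
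- **Example 2 [satisficing target].** A target can ignore the decoys unless $\sigma\gtrsim D$, so take $\sigma\approx D$. The decoys are now learned sooner. However the target is designed, some decoy still yields about $(L/\sigma t)^2$ nats in a late round $t$. This hides candidates worth $\gamma\approx L\sqrt K/(Dn)$.

### 4.3 Generic lower bound

The *decoy instance* has positive integer parameters $K,L,q$ and $r\le L$, and real parameters $0<32\sigma\le\gamma\le1$. Put $H=Lq$. All means are independent.

- Candidates $x_1,\dots,x_K$ have mean $\gamma$ with probability $1/K$, and mean $0$ otherwise.
- Decoys $z_1,\dots,z_H$ have means $\gamma/4+\sigma b_j$, where $b_j$ is a standard Gaussian conditioned on $[-4,4]$.
- Two further arms $y$ and $o$ have known means $\gamma/2$ and $\gamma/4$.

The decoys form $L$ cliques of size $q$, called *blocks*. All other edges are self-loops. With probability $1/2$ a *main context* arrives. It offers $y$, all candidates, and $r$ blocks chosen uniformly without replacement. Otherwise a uniformly chosen *side context* $\{o,z_j\}$ arrives.

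**Theorem 4.4.** Let $17\le K\le L$ and $Kq\ge576^2$. Suppose that either (i) $r=L$, or (ii) $q=1$ and $r=K\ge\log^2L$. For every $n\ge1$ and $D\in[0,D_0]$ there are $\gamma,\sigma$ such that, for every target with $D(\chi)\le D$, every $\chi$-directed agent has
$$\mathfrak{BR}(n)\gtrsim\min\Big\{n,\ \sqrt{KLqn},\ \frac{L\sqrt{Kq}}D\Big\}.$$
When $D=0$, conditional IDS has regret at most $2\sqrt{(K+1)n\log(K+1)}+2\sqrt{Ln}$ on the same instance.

Here conditional IDS minimizes, given $s_t$, the squared expected regret divided by the information about $\pi^*(s_t)$. Appendix A.3 proves the theorem. The main difficulty is to bound from below the information about an arbitrary target, under arbitrary adaptive sampling. The next lemma, proved in Appendix A.2, does this.

**Lemma 4.5 (Useful targets keep leaking).** In a graph instance, let $H$ arms have means $c+\sigma b_j$, with $c$ known and $b_j$ as above. Let $N_{t,j}$ count the samples of arm $j$ before round $t$. Given $\{\pm1\}$-valued functions $g_1,\dots,g_H$ of a target, put
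$$C_t=\frac1H\sum_j(1+\sigma^2N_{t,j})\,\mathrm{Cov}_t(b_j,g_j).$$
For every agent and every bounded $(\mathcal F_t)$-stopping time $\tau$,
$$\mathbb P(C_\tau<\tfrac12)\le4\Big(\frac1H\sum_j\mathbb E\big[|b_j|-g_jb_j\big]+\frac1{\sqrt H}+\frac\sigma H\Big(\mathbb E\sum_jN_{\tau,j}\Big)^{1/2}+10^{-3}\Big).$$

**Remark 4.6.** Arumugam and Van Roy (2021) recompute the target in each round. If each such target has posterior distortion at most $D$, the lower bound of Theorem 4.4 still holds, with the extra term $L/D^2$ in the minimum. See Appendix A.3.

### 4.4 Generic upper bound

A *reference pair* $(S,B)$ is a context and an action in $\mathcal A^S$, generated from $\chi$ and fresh randomness, such that $S\sim\xi$ is independent of $\theta^*$. Define
$$\mu_t(a|m)=\mathbb P_t(B=a\mid S=m),\qquad \rho_t=\mathbb E_t\big[\phi(S,B)^\top(\theta^*-\mathbb E_t\theta^*)\big],$$
and let $\Lambda=\mathbb E[f(S,\pi^*(S))-f(S,B)]$. *Constrained IDS* plays
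$$\pi_t\in\arg\min\{\Delta_t(\pi):I_t(\pi)\ge I_t(\mu_t)\}.$$
This agent is $\chi$-directed. We use it with three targets.

1. *The optimal policy.* Take $\chi=\pi^*$, a fresh $S$, and $B=\pi^*(S)$. Then $\Lambda=0$.
2. *A ghost sample.* Take $\chi=(S,B)=(S,\pi^*(S))$. Then $\Lambda=0$ and $\mathbb I(\chi;\mathcal F_{n+1})\le\mathbb H(B|S)\le\log k$, but the distortion can be large. This adapts the ghost context of Neu and Olkhovskaya (2020), and serves here as a tool.
3. *A transcript.* Let $\chi$ be the history of an auxiliary agent $\pi'$ run for $T$ rounds on the same $\theta^*$, with independent contexts and noise. This run is never observed and costs nothing. Take a fresh $S$ and $B\sim\frac1T\sum_{u\le T}\pi'_u(\cdot|S)$. Then $D(\chi)\le\Lambda=\mathfrak{BR}(T;\pi')/T$.

A transcript may contain order $p$ nats, so the usual information-ratio bound gains nothing from it. Its advantage is that this information can be used up early.

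**Lemma 4.7 (Transcripts drain).** For a transcript of length $T$, $\ \mathbb I_t(\chi;\theta^*)^2\le pT\,I_t(\mu_t)$.

**Theorem 4.8.** Suppose that almost surely, in every round,
$$\rho_t\le\epsilon+2\sqrt{\Gamma I_t(\mu_t)}.\tag{1}$$
Then constrained IDS satisfies
$$\mathfrak{BR}(n)\le n(\Lambda+\epsilon)+2\sqrt{\Gamma n\,\mathbb I(\chi;\mathcal F_{n+1})}.\tag{2}$$
If $\chi$ is a transcript of length $T$, it also satisfies
$$\mathfrak{BR}(n)\le n(\Lambda+\epsilon)+2\sqrt{\Gamma pT}\,\log(en).\tag{3}$$

Bound (2) is the argument of Russo and Van Roy (2016). In (3), the last term grows only logarithmically with $n$. The proofs are in Appendices A.4 and A.5.

## 5 Contextual Bandits with Graph Feedback

The explorability constant is $\vartheta=\max_\pi\min_{a'}\mathbb P_{s\sim\xi,\,a\sim\pi(\cdot|s)}(a'\in N^{\rm out}(a))$. Theorem 5.9 of Hao et al. bounds the regret of contextual IDS by $\tilde O(\min\{\sqrt{\beta Mn},(M/\vartheta)^{1/3}n^{2/3}\})$.

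### 5.1 Lower bounds for directed agents

**Theorem 5.1.** Let $\beta\ge22$, $1\le\delta\le\beta-5$, $M\ge k_0$ and $n\ge1$ be integers. There is an instance with independence number $\beta$, at most $M$ contexts, at most $M+2\beta$ arms and $\delta\le1/\vartheta\le12\delta$, on which every agent directed at an exact target has
$$\mathfrak{BR}(n)\gtrsim\min\big\{n,\ \sqrt{\beta Mn},\ (M/\vartheta)^{1/3}n^{2/3}\big\}.$$

The construction, given in Appendix B.1, adds revealing arms and hides them behind a second family of decoys. We turn to general targets.

**Theorem 5.2.** Let $36\le\beta\le k$, $k\ge k_0$, $n\ge1$ and $D\in[0,D_0]$. There is an instance with at most $k$ arms, at most $k$ contexts and independence number at most $\beta$, on which every $\chi$-directed agent with $D(\chi)\le D$ has
$$\mathfrak{BR}(n)\gtrsim\min\big\{n,\ \sqrt{\beta kn},\ \beta\sqrt k/D\big\}.$$

*Proof.* Apply Theorem 4.4(i) with $K=L=r=\lfloor\beta/2\rfloor-1$ and $q=\lfloor k/\beta\rfloor$. Then $K\ge\max(17,\beta/3)$ and $Kq\ge k/6\ge576^2$. The independence number is $K+L+2\le\beta$. There are $K+Lq+2\le k$ arms and $Lq+1$ contexts. ∎

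### 5.2 Upper bound achieved by constrained IDS

**Lemma 5.3.** For every reference pair and every $\epsilon\in(0,1]$, condition (1) holds with $\Gamma=4\beta\log(8k^2/\epsilon)$.

Appendix B.2 contains the proof.

**Theorem 5.4 (Tight rates for graph feedback).** Let $36\le\beta\le k$ and $k\ge k_0$, and put $D_*=k^{1/4}\sqrt{\beta/n}$. Over instances with at most $k$ arms and independence number at most $\beta$,
$$R(D)=\tilde\Theta\big(\min\{n,\sqrt{\beta kn},\beta\sqrt k/D\}\big)\quad\text{for }0\le D\le\min(D_0,D_*),$$
and $R_{\rm sat}=\tilde\Theta(\min\{n,k^{1/4}\sqrt{\beta n}\})$.

*Proof.* **Step 1.** Regret never exceeds $2n$. The ordering of the arms determines $\pi^*$, so $\mathbb H(\pi^*)\le k\log k$. Then (2) with $\epsilon=1/n$ gives $R(D)\le R(0)=\tilde O(\sqrt{\beta kn})$. This matches Theorem 5.2 when $D\le\sqrt{\beta/n}$.

**Step 2.** Let $\sqrt{\beta/n}\le D\le1$. Let $\pi'$ be constrained IDS with the ghost target. By (2) with $\epsilon=1/T$,
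$$\mathfrak{BR}(T;\pi')\le1+4\sqrt{\beta T\log(8k^2T)\log k}.$$
So its transcript has $D(\chi)\le\Lambda\le D$ for some $T=\tilde O(\beta/D^2)$. For this target, (3) with $\epsilon=1/n$ gives regret $nD+\tilde O(\beta\sqrt k/D)$. When $D\le D_*$ we have $nD\le\beta\sqrt k/D$, which again matches Theorem 5.2.

**Step 3.** For the upper bound on $R_{\rm sat}$, use Step 2 with $D=D_*$ if $D_*\le1$, and an exact target otherwise. For the lower bound, take the instance of Theorem 5.2 with $D=\min(D_0,D_*)$. Either $nD(\chi)>nD$, or that theorem applies. In both cases the maximum is $\gtrsim\min(n,nD_*)$. ∎

## 6 Linear Contextual Bandits

Recall that $\kappa=\min(d,k)$. In this section we assume $\kappa\ge k_0+3\log^2d$. For smaller $\kappa$, the linear rates in Table 1 agree up to logarithms.

### 6.1 Lower bound for directed agents

**Theorem 6.1.** For every $n\ge1$ and $D\in[0,D_0]$, there is a linear instance on which every $\chi$-directed agent with $D(\chi)\le D$ has
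$$\mathfrak{BR}(n)\gtrsim\min\big\{n,\ \sqrt{d\kappa n},\ d\sqrt\kappa/D\big\}.$$
When $D=0$, conditional IDS has regret $O(\sqrt{dn\log k})$ on the same instance.

*Proof.* Apply Theorem 4.4(ii) with $q=1$, $K=r=\lfloor\kappa/3\rfloor$ and $L=\lfloor d/3\rfloor$. The graph has only self-loops, so this is a linear bandit whose features are standard basis vectors. It uses $K+L+2\le d$ coordinates and at most $2K+1\le k$ actions per context. ∎

This answers the closing question of Hao et al. With $k=d$ and $n\ge d^2$, contextual IDS can have regret $\Omega(d\sqrt n)$. For $D=0$ the construction has $\|\theta^*\|_\infty\le\gamma\le\sqrt{KL/n}$, so it also meets their normalization $\|\theta^*\|_2\le1$ once $n\ge d^2\kappa$.

### 6.2 Upper bound achieved by constrained IDS

**Lemma 6.2.** For every reference pair, (1) holds with $\epsilon=0$ and $\Gamma=d$. If $S$ is drawn independently of $\chi$, it holds with $\Gamma=\kappa$. Moreover, every agent has $\mathbb I(\theta^*;\mathcal F_{n+1})\le d\log(5\sqrt n)$.

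Appendix C contains the proof.

**Theorem 6.3 (Tight rates for linear contextual bandits).** Put $D_*=\kappa^{1/4}\sqrt{d/n}$. Then
$$R(D)=\tilde\Theta\big(\min\{n,\sqrt{d\kappa n},d\sqrt\kappa/D\}\big)\quad\text{for }0\le D\le\min(D_0,D_*),$$
and $R_{\rm sat}=\tilde\Theta(\min\{n,\kappa^{1/4}\sqrt{dn}\})$.

*Proof.* With target $\pi^*$, (2) gives regret at most $2\sqrt{d\kappa n\log(5\sqrt n)}$. With the ghost target, it gives an agent $\pi'$ with $\mathfrak{BR}(T;\pi')\le2\sqrt{dT\log k}$. For $0<D\le1$, the transcript of $\pi'$ of length $T=\lceil4d\log k/D^2\rceil$ therefore has $D(\chi)\le\Lambda\le D$. For this target, (3) gives
$$\mathfrak{BR}(n)\le nD+\frac{6d\sqrt{\kappa\log k}\,\log(en)}D.$$
When $D\le D_*$ we have $nD\le d\sqrt\kappa/D$, so these bounds and the trivial bound $2n$ match Theorem 6.1. The claim about $R_{\rm sat}$ follows as in Step 3 of Theorem 5.4. ∎

**Remark 6.4.** The first two bounds in this proof also hold for contextual IDS with $(\alpha,\lambda)=(0,2)$, whose ratio is at most $\Delta_t(\mu_t)^2/I_t(\mu_t)\le4\Gamma$. So the rate $\sqrt{dn\log k}$ is available with the ghost target. Theorem 6.1 explains why such a target must look useless. For $n\ge d\kappa$, regret $\tilde O(\sqrt{dn})$ requires $nD(\chi)=\tilde\Omega(\sqrt{d\kappa n})$ in the worst case, unless $\kappa$ is polylogarithmic. Acting on the target would then be much worse than trying to learn it.

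## 7 Discussion and Future Work

The excess regret of contextual IDS comes from its target, and no rule for trading regret against information removes it. The best satisficing target closes half of the gap to the minimax rate, on a logarithmic scale.

Three questions remain. We do not determine $R(D)$ for $D>D_*$. Our graph upper bound uses self-loops and independent arms. Finally, the satisficing rates are attained by constrained IDS, and we do not know whether a ratio minimizer or an efficient algorithm attains them.

## A General Results

### A.1 Information and variance

Write $\zeta_t=\mathbb E_t[\theta^*|\chi]-\mathbb E_t\theta^*$ and $\Sigma_t=\mathbb E_t[\zeta_t\zeta_t^\top]$. In both models,
$$\frac14\sum_{\psi\in\Phi(m,a)}\psi^\top\Sigma_t\psi\ \le\ \mathbb I_t(\chi;O_{m,a})\ \le\ \frac12\sum_{\psi\in\Phi(m,a)}\mathrm{Var}_t(\psi^\top\theta^*).\tag{4}$$

The upper bound follows from data processing and the capacity of the Gaussian channel.

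For the lower bound, a sample $Y=\psi^\top\theta^*+\eta$ is sub-Gaussian under $\mathbb P_t$ with variance proxy $2$. By the Donsker–Varadhan formula, a law whose mean differs from $\mathbb E_tY$ by $x$ has relative entropy at least $x^2/4$ from the law of $Y$. Hence $\mathbb I_t(\chi;Y)\ge\psi^\top\Sigma_t\psi/4$. In the graph model the posterior is a product measure, so the samples $Y_i$ in one observation are independent under $\mathbb P_t$. Therefore
$$\mathbb I_t(\chi;O_{m,a})=\sum_i\mathbb I_t(\chi,Y_{<i};Y_i)\ge\sum_i\mathbb I_t(\chi;Y_i).$$

Given a reference pair, put $V_t=\mathbb E_t\sum_{\psi\in\Phi(S,B)}\psi\psi^\top$, and let $V_t^+$ be its pseudoinverse. Averaging (4), and using that $(S,B)$ is independent of $\theta^*$ given $\chi$, we get
$$\operatorname{tr}(V_t\Sigma_t)\le4I_t(\mu_t),\qquad\rho_t=\mathbb E_t[\phi(S,B)^\top\zeta_t].\tag{5}$$

### A.2 Proof of Lemma 4.5

We integrate the posterior score by parts, as in the proof of the van Trees inequality. Let $X_{t,j}$ be the sum of the noises in the samples $Y$ of arm $j$ before round $t$. The posterior density of $b_j$ on $[-4,4]$ is
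$$h_{t,j}(x)\propto\exp\Big(-\tfrac12(1+\sigma^2N_{t,j})x^2+\sigma x\sum(Y-c)\Big).$$
Since $\sum(Y-c)=\sigma N_{t,j}b_j+X_{t,j}$, the negative score at $b_j$ has two forms:
$$U_{t,j}=(1+\sigma^2N_{t,j})b_j-\sigma\sum(Y-c)=b_j-\sigma X_{t,j}.$$
Integration by parts gives $\mathbb E_tU_{t,j}=h_{t,j}(-4)-h_{t,j}(4)$. For later use, it also gives
$$(1+\sigma^2N_{t,j})\mathrm{Var}_t(b_j)=\mathrm{Cov}_t(U_{t,j},b_j)=1-\big[(x-\mathbb E_tb_j)h_{t,j}(x)\big]_{-4}^4\le1.\tag{6}$$

The first form of $U_{t,j}$ shows that $C_t=\frac1H\sum_j\mathrm{Cov}_t(U_{t,j},g_j)$. Let $\nu=\mathbb E|b_1|>3/4$. The second form then gives $C_t\ge\nu-W_t$, where
$$W_t=\mathbb E_t\Big[\frac1H\sum_j(|b_j|-g_jb_j)+\Big|\frac1H\sum_j|b_j|-\nu\Big|+\frac\sigma H\Big|\sum_jg_jX_{t,j}\Big|\Big]+\frac1H\sum_j\big(h_{t,j}(4)+h_{t,j}(-4)\big).$$

All four terms are nonnegative. We bound their expectations at time $\tau$.

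- The first has expectation $\frac1H\sum_j\mathbb E[|b_j|-g_jb_j]$, by the tower rule.
- The second has expectation at most $1/\sqrt H$, since $\mathbb Eb_j^2\le1$.
- For the third, enlarge the filtration by $(\theta^*,\chi)$. The signs $g_j$ are then known from the start, and each new noise is still an independent standard Gaussian. So $\sum_jg_jX_{t,j}$ is a martingale whose second moment at $\tau$ is $\mathbb E\sum_jN_{\tau,j}$.
- For each fixed $x$, Bayes' rule shows that $h_{t,j}(x)$ is a martingale. So the fourth term has expectation $2h_{1,1}(4)<10^{-3}$.

The event $C_\tau<1/2$ implies $W_\tau>1/4$, and Markov's inequality gives the lemma. ∎

### A.3 Proof of Theorem 4.4

Put $\omega=\sqrt{Kq}\ge576$, so that $H\ge\omega^2$. Choose
$$\sigma=\max\Big\{100D,\min\Big(\frac1{32},\sqrt{\frac Ln}\Big)\Big\},\qquad n_0=\min\Big\{n,\Big\lceil\frac{\omega L}{576\sigma^2}\Big\rceil\Big\},$$
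$$Q=1+\frac{\sigma^2(n_0-1)}L,\qquad\gamma=\min\Big\{1,\frac{\sigma\omega}{9Q}\Big\}.$$
Then $\sigma\le1/32$ and $Q\le1+\omega/576\le\omega/288$. Hence $32\sigma\le\gamma\le1$, and every decoy mean lies in $[\gamma/8,3\gamma/8]$.

Let $g_j=1$ if $\mathbb E[b_j|\chi]\ge0$, and $g_j=-1$ otherwise. Let $\ell_{t,i}=\gamma\sum(Y-\gamma/2)$ be the log-likelihood ratio of the samples of candidate $i$ before round $t$. Call a round $t\le n_0$ *good* if $C_t\ge1/2$ and $|\ell_{t,i}|\le\log2$ for all $i$. Let $\tau$ be the first round that is not good, or $n_0$ if there is none.

**Step 1: The target predicts the decoys.** Side context $j$ contributes $\frac1{2H}\cdot\frac\sigma2\mathbb E[|b_j|-g_jb_j]$ to $D(\chi)$. So
$$\frac1H\sum_j\mathbb E[|b_j|-g_jb_j]\le4D/\sigma\le0.04.$$
Each round samples at most $q$ decoys, so
$$\frac\sigma H\Big(\mathbb E\sum_jN_{\tau,j}\Big)^{1/2}\le\sqrt{(Q-1)/H}\le\frac1{288}.$$
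Since $1/\sqrt H\le1/576$, Lemma 4.5 gives $\mathbb P(C_\tau<1/2)\le0.2$.

**Step 2: Good rounds are costly.** In a good round, candidate $i$ has mean $\gamma$ with posterior probability
$$\frac{e^{\ell_{t,i}}}{K-1+e^{\ell_{t,i}}}\in\Big[\frac1{2K},\frac2K\Big].$$
Its posterior mean is thus below $\gamma/8$. By (4), its information gain is at most $\gamma^2/K$.

The posterior probability that some candidate has mean $\gamma$ is at least $1-e^{-1/2}>1/3$. In a main context, the expected optimal reward is therefore at least $\gamma/2+\gamma/6$, while no arm has posterior mean above $\gamma/2$. Hence every policy has $\Delta_t(\pi)\ge\gamma/12$.

**Step 3: Decoys dominate candidates.** Fix a good round. All arms in block $l$ have the same value $Q_l=1+\sigma^2N_{t,j}$, and $\frac1L\sum_lQ_l\le Q$. Let $c_l$ be the average of $\mathrm{Cov}_t(b_j,g_j)$ over the block. Then $\frac1L\sum_lQ_lc_l=C_t\ge1/2$, and $c_l\le Q_l^{-1/2}$ by (6).

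Call the block *active* if $c_l\ge1/(4Q)$. Inactive blocks contribute at most $1/4$ to $C_t$. If $w$ is the fraction of active blocks, Cauchy–Schwarz gives
$$\frac14\le\frac1L\sum_{l\text{ active}}\sqrt{Q_l}\le\sqrt{wQ},\qquad\text{so}\qquad w\ge\frac1{16Q}\ge\frac{18}\omega.$$

Because $g_j$ is a $\{\pm1\}$-valued function of $\chi$, we have $\mathrm{Var}_t(\mathbb E_t[b_j|\chi])\ge\mathrm{Cov}_t(b_j,g_j)^2$. By (4) and Jensen's inequality, a decoy in an active block has information gain at least
$$\frac{q\sigma^2c_l^2}4\ge\frac{q\sigma^2}{64Q^2}>\frac{\gamma^2}K.$$
This decoy has strictly larger posterior mean and strictly larger information gain than every candidate. Moving probability from a candidate to it would lower $\Delta_t$ and raise $I_t$. So a directed agent plays no candidate in a context that offers an active block.

In case (i), the only main context offers an active block. In case (ii), a random main context offers none with probability at most $(1-w)^K\le e^{-18\sqrt K}\le L^{-18}$.

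**Step 4: The candidates stay unexplored.** Let $N$ be the number of candidate plays before round $\tau$. All these rounds are good. In case (i), $N=0$. In case (ii),
$$\gamma^2\,\mathbb EN\le\gamma^2(n_0-1)L^{-18}\le\frac{KL(Q-1)}{81Q^2}L^{-18}\le\frac1{324}.$$
Let $X_i$ be the sum of the noises in the samples of candidate $i$ before $\tau$, and put $Z=\gamma^2(N+\sum_iX_i^2)$. Optional stopping gives $\mathbb EZ=2\gamma^2\mathbb EN\le1/162$. If $Z\le1/4$, then for every $i$,
$$|\ell_{\tau,i}|\le\gamma^2N/2+\gamma|X_i|\le5/8<\log2.$$
So round $\tau$ fails to be good with probability at most $0.2+4/162<1/4$. Otherwise all $n_0$ rounds are good. By Step 2, $\mathfrak{BR}(n)\ge\gamma n_0/16$.

**Step 5: Evaluate the bound.** Since $Q\le2\max(1,\sigma^2n_0/L)$,
$$\gamma n_0\ge\min\Big\{n_0,\frac{\sigma\omega n_0}{18},\frac{\omega L}{18\sigma}\Big\}\gtrsim\min\Big\{n,\sigma\omega n,\frac{\omega L}\sigma\Big\}\gtrsim\min\Big\{n,\omega\sqrt{Ln},\frac{\omega L}D\Big\}.$$
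The last two inequalities substitute the values of $n_0$ and $\sigma$. This proves the lower bound.

**Step 6: Conditional IDS.** All main contexts have the same optimal action $a^\dagger\in\{x_1,\dots,x_K,y\}$. Take $a^\dagger$ as the target in Appendix A.1, and put $w_a=\mathbb P_t(a^\dagger=a)$. Playing $a\sim w$ in a main context has expected regret
$$\sum_a\mathbb E_t[\mathbf 1\{a^\dagger=a\}\zeta_{t,a}]\le\Big((K+1)\sum_aw_a\Sigma_{t,aa}\Big)^{1/2}.$$
By (4), conditional IDS therefore has ratio at most $4(K+1)$ in main contexts. Its expected information gains there sum to at most $\mathbb H(a^\dagger)\le\log(K+1)$. By Cauchy–Schwarz, main contexts contribute at most $2\sqrt{(K+1)n\log(K+1)}$. A side context costs at most $4\sigma$, so for $D=0$ these contribute at most $2\sigma n\le2\sqrt{Ln}$. ∎

*Proof of Remark 4.6.* Use $n_0=\min\{n,\lceil L/(288\sigma)^2\rceil\}$, so that $Q\le2\le\omega/288$. In round $t$, define $g_j$ from the current target under $\mathbb P_t$. The inequality $C_t\ge\nu-W_t$ still holds, and the first term of $W_t$ is at most $0.04$. The third is at most $\frac\sigma H\mathbb E_t\sum_j|X_{t,j}|$, whose expectation at $\tau$ is at most $\sigma\sqrt{(n_0-1)/L}\le1/288$. So Step 1 has the same conclusion, and Steps 2–4 are unchanged. Step 5 gains the term $L/\sigma^2\gtrsim\min(n,L/D^2)$. ∎

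### A.4 Proof of Lemma 4.7

Work under $\mathbb P_t$. Given $\theta^*$, the transcript still has its original law. List its scalar samples in order as $Y_i=\psi_i^\top\theta^*+\eta_i$, padding each round with $\psi_i=0$ so that all rounds have equal length. The choice of reference pair gives $\sum_i\mathbb E_t[\psi_i\psi_i^\top]=TV_t$. In particular, each $\psi_i$ lies in the range of $V_t$ almost surely.

Let $\mathcal H_i$ contain everything in the transcript that precedes $Y_i$, including $\psi_i$. Put
$$v_i=\mathrm{Var}_t(\psi_i^\top\theta^*\mid\mathcal H_i),\qquad u_i=\mathbb E_t[\theta^*\mid\mathcal H_i,Y_i]-\mathbb E_t[\theta^*\mid\mathcal H_i].$$
Each auxiliary context and action is independent of $\theta^*$ given the earlier transcript. So the $u_i$ are martingale differences with sum $\zeta_t$. For the same reason, the chain rule and the Gaussian capacity bound give
$$\mathbb I_t(\chi;\theta^*)\le\frac12\sum_i\mathbb E_t\log(1+v_i).$$

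Given $\mathcal H_i$, the best linear predictor of $\psi_i^\top\theta^*$ from $Y_i$ explains variance $v_i^2/(1+v_i)$. The conditional mean explains at least as much. Therefore
$$\log(1+v_i)\le\frac{v_i}{\sqrt{1+v_i}}\le\mathbb E_t\big[(\psi_i^\top u_i)^2\mid\mathcal H_i\big]^{1/2}\le\|\psi_i\|_{V_t^+}\,\mathbb E_t\big[\|u_i\|_{V_t}^2\mid\mathcal H_i\big]^{1/2}.$$
Now $\sum_i\mathbb E_t\|\psi_i\|_{V_t^+}^2=T\operatorname{rank}V_t\le pT$. By orthogonality, $\sum_i\mathbb E_t\|u_i\|_{V_t}^2=\operatorname{tr}(V_t\Sigma_t)$. Cauchy–Schwarz and (5) yield
$$2\,\mathbb I_t(\chi;\theta^*)\le\sqrt{pT\operatorname{tr}(V_t\Sigma_t)}\le2\sqrt{pT\,I_t(\mu_t)}.\qquad∎$$

### A.5 Proof of Theorem 4.8

By definition, $\Delta_t(\mu_t)=\mathbb E_t[f(S,\pi^*(S))-f(S,B)]+\rho_t$. Constrained IDS has $\Delta_t(\pi_t)\le\Delta_t(\mu_t)$ and $I_t(\pi_t)\ge I_t(\mu_t)$. So (1) and Jensen's inequality give
$$\mathfrak{BR}(n)\le n(\Lambda+\epsilon)+2\sqrt\Gamma\sum_{t=1}^n\sqrt{\mathbb EI_t(\pi_t)}.$$
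The chain rule gives $\sum_t\mathbb EI_t(\pi_t)=\mathbb I(\chi;\mathcal F_{n+1})$, and (2) follows by Cauchy–Schwarz.

For a transcript, put $J_t=\mathbb E\,\mathbb I_t(\chi;\theta^*)$, which is finite. The data of round $t$ are independent of $\chi$ given $(\theta^*,\mathcal F_t)$. So the chain rule, Lemma 4.7 and Jensen's inequality give
$$J_t-J_{t+1}=\mathbb EI_t(\pi_t)\ge J_t^2/(pT).$$
This forces $J_1\le pT$, and $1/J_{t+1}\ge1/J_t+1/(pT)$ whenever $J_{t+1}>0$. Hence $J_t\le pT/t$. By Cauchy–Schwarz and summation by parts,
$$\sum_{t=1}^n\sqrt{J_t-J_{t+1}}\le\Big(\sum_{t=1}^n\frac1t\Big)^{1/2}\Big(\sum_{t=1}^nt(J_t-J_{t+1})\Big)^{1/2}\le\Big(\log(en)\sum_{t=1}^nJ_t\Big)^{1/2}\le\sqrt{pT}\log(en).$$
This proves (3). ∎

## B Contextual Bandits with Graph Feedback

### B.1 Proof of Theorem 5.1

Put $K=\beta-5$ and $H=\lfloor(M-1)/2\rfloor\ge288^2$. Choose
$$\gamma=\frac19\min\Big\{1,\sqrt{\frac{KH}n},\Big(\frac{\delta H}n\Big)^{1/3}\Big\},\qquad\sigma=\frac{9\gamma}{\sqrt{KH}},\qquad\sigma'=\frac{9\gamma}{\sqrt{\delta H}}.$$
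Then $\sigma,\sigma'\le\gamma/32$ and $\sigma^2n\le1$. Start from the arms of the decoy instance with one block of size $H$, and add the following arms, all with self-loops.

- There are $\delta$ *revealers* of known mean $-1$. Split the candidates into $\delta$ nonempty groups of size at most $2K/\delta$, and let each revealer observe its own group.
- There is a clique of $H$ *costly decoys* $z'_j$ with means $-1/2+\sigma'b'_j$. The $b'_j$ are independent copies of the $b_j$.
- There is an arm $o'$ of known mean $-1/2$.

The main context offers all arms and has probability $1-1/(2n)$. The $2H$ side contexts $\{o,z_j\}$ and $\{o',z'_j\}$ share the remaining probability equally.

The independence number is $K+5$, and there are $K+2H+\delta+3\le M+2\beta$ arms. No arm observes candidates from two groups, so $\vartheta\le1/\delta$. A set of $\delta+5$ arms observes every arm, so $\vartheta\ge1/(2\delta+10)\ge1/(12\delta)$.

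It suffices to show $\mathfrak{BR}(n)\ge\gamma n/24$. Suppose not. Let $N'_t$ count the plays of costly decoys before round $t$. Each such play in the main context has regret at least $3/8$, and side contexts arrive $1/2$ times in expectation. Hence
$$\sigma'^2\,\mathbb EN'_n\le\sigma'^2\big(\gamma n/9+1/2\big)\le\frac1{81}+\frac{\sigma'^2}2<0.02.$$

An exact target determines the signs of all $b_j$ and $b'_j$, because every side context has positive probability. Use these signs to define $C_t$ and $C'_t$ for the two cliques, as in Lemma 4.5. Call round $t$ good if $C_t\ge1/2$, $C'_t\ge1/2$ and $\sigma'^2N'_t\le1$. Apply the lemma at the first round that is not good, or at $n$ if there is none. The probability that some round is not good is at most
$$8\big(2/\sqrt H+10^{-3}\big)+0.02<1/4.$$

We show by induction that no candidate or revealer is played while the rounds are good. By the induction hypothesis, the candidates still have their prior law. By (4), a candidate then has information gain at most $\gamma^2/(2K)$, and a revealer has information gain at most $\gamma^2/\delta$.

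In a good round, the average covariance in each clique is at least $1/4$. As in Step 3 of Appendix A.3, a decoy has information gain at least $H\sigma^2/64>\gamma^2/K$, and a costly decoy has information gain at least $H\sigma'^2/64>\gamma^2/\delta$. Decoys also have larger posterior means than candidates, and costly decoys have larger means than revealers. So a directed agent plays neither a candidate nor a revealer, which completes the induction.

Step 2 of Appendix A.3 now gives $\Delta_t(\pi)\ge\gamma/12$ for every policy in these rounds. Thus $\mathfrak{BR}(n)\ge\gamma n/16$, a contradiction. ∎

### B.2 Proof of Lemma 5.3

We use Lemma 5 of Alon et al. (2015). Consider a directed graph without self-loops, with $k'$ vertices and independence number $\beta'$. If weights $w_a$ sum to at most $1$ and are all at least some $u\in(0,1/2)$, then
$$\sum_a\frac{w_a}{w_a+\sum_{a'\in N^{\rm in}(a)}w_{a'}}\le4\beta'\log\frac{4k'}{\beta'u}.$$

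Put $w_a=\mathbb P_t(B=a)$, and call $a$ *heavy* if $w_a\ge\epsilon/(2k)$. The matrix $V_t$ is diagonal, and $V_{t,aa}$ is the total weight of the in-neighbours of $a$, including $a$ itself. Apply the cited lemma to the subgraph on the heavy arms, with self-loops removed. This gives $\sum_{a\text{ heavy}}w_a/V_{t,aa}\le\Gamma$.

By (5), $\rho_t=\sum_a\mathbb E_t[\mathbf 1\{B=a\}\zeta_{t,a}]$. Since $|\zeta_{t,a}|\le2$, the arms that are not heavy contribute at most $\epsilon$. The heavy arms contribute at most
$$\sum_{a\text{ heavy}}\sqrt{w_a\Sigma_{t,aa}}\le\sqrt{\Gamma\operatorname{tr}(V_t\Sigma_t)}\le2\sqrt{\Gamma I_t(\mu_t)}.\qquad∎$$

## C Linear Contextual Bandits

### C.1 Proof of Lemma 6.2

The first two claims follow the method of Russo and Van Roy (2016). By (5) and Cauchy–Schwarz,
$$\rho_t\le\Big(\mathbb E_t\|\phi(S,B)\|^2_{V_t^+}\ \mathbb E_t\|\zeta_t\|^2_{V_t}\Big)^{1/2}\le\sqrt{d\operatorname{tr}(V_t\Sigma_t)}\le2\sqrt{d\,I_t(\mu_t)}.$$

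If $S$ is drawn independently of $\chi$, put $\tilde\pi(a|m)=\mathbb P(B=a\mid S=m,\chi)$. Then $\mathbb E_t[\tilde\pi(a|m)^2]\le\mu_t(a|m)$, so
$$\rho_t=\sum_{m,a}\xi(m)\,\mathbb E_t\big[\tilde\pi(a|m)\phi(m,a)^\top\zeta_t\big]\le\sum_{m,a}\xi(m)\sqrt{\mu_t(a|m)\,\phi(m,a)^\top\Sigma_t\phi(m,a)}\le\sqrt{k\operatorname{tr}(V_t\Sigma_t)}.$$
By (5), this is at most $2\sqrt{k\,I_t(\mu_t)}$.

For the last claim, the possible reward functions lie in the unit ball of a space of dimension at most $d$, under the supremum norm. This ball has an $n^{-1/2}$-net of size at most $(3\sqrt n)^d$. Let $\bar f$ be the net point closest to $f$. The law of the history under $f$ has relative entropy at most $1/2$ from its law under $\bar f$. Hence
$$\mathbb I(\theta^*;\mathcal F_{n+1})\le\mathbb H(\bar f)+\mathbb I(\theta^*;\mathcal F_{n+1}\mid\bar f)\le d\log(3\sqrt n)+\tfrac12\le d\log(5\sqrt n).\qquad∎$$
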